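# Learning Monotone Thin Chain Models of Rankings in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-thin chain builds a ranking of $n$ items by ranking groups of at most $k$ items independently and riffling them, one after another, into a growing list. Such a model is easy to fit once the groups and their order are known, but there are exponentially many structures to choose from. We show that thin chains can be learned efficiently when every interleaving is *monotone*, meaning that each group is pulled toward the top or toward the bottom of the list. From $n^{O(k)}\mathrm{poly}(1/\varepsilon)$ independent full rankings, and in time of the same form, our algorithm returns a monotone $k$-thin chain within total variation distance $\varepsilon$ of the truth. The groups, their order and their directions are unknown, and no lower bound is assumed on any probability or dependence. The algorithm uses only statistical queries, and for such algorithms we prove two lower bounds. The exponent must grow linearly in $k$, and if a single interleaving is allowed to be non-monotone, the complexity is $2^{\Omega(n)}$ already for $k=1$.

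## 1. Introduction

Ballots and preference surveys produce rankings, and a usable model of rankings must have far fewer than $n!$ parameters. Huang and Guestrin (2012) obtained such models from *riffled independence*, in which disjoint sets of items are ranked independently and then interleaved. Their *thin chains* split off a few items at a time and have polynomially many parameters. They are the counterpart, for rankings, of tree-like graphical models.

Tree-structured graphical models can be learned in polynomial time however weak their edges are (Chow and Liu, 1968; Bhattacharyya et al., 2021). We know of no comparable result for thin chains. The guarantee of Huang and Guestrin concerns a single split whose two sides are *strongly connected*. As we explain in Section 2, this hypothesis fails as soon as the chain continues beyond that split with two or more items still to go.

In this paper we show that the difficulty depends on the shape of the interleavings. Call an interleaving distribution monotone if moving an item of the inserted group upward never lowers the probability, or if moving one downward never does. This condition covers Mallows models and all biased riffle shuffles, and it does not reduce the number of free parameters.

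**Theorem 1.** *There is an algorithm with the following guarantee for every monotone $k$-thin chain $h$ on $n$ items and all $\varepsilon,\gamma\in(0,1)$. Given $k,\varepsilon,\gamma$ and $n^{O(k)}\varepsilon^{-16}\log(2/\gamma)$ independent full rankings from $h$, it runs in time polynomial in that number. With probability at least $1-\gamma$ it returns a monotone $k$-thin chain $\hat h$ with $d_{TV}(h,\hat h)\le\varepsilon$.*

*The algorithm uses the data only to estimate the probabilities of $n^{O(k)}$ events to accuracy $\varepsilon^8n^{-O(k)}$.*

The theorem recovers the distribution. The generating structure need not be identifiable, but it is recovered whenever no other structure supports a model within $\varepsilon$ of $h$.

The paper is organized as follows.

- Sections 2 and 3 define monotone thin chains. We show that neighbors at any stage of such a chain remain neighbors with inverse polynomial probability.
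- Section 4 introduces statistics based on exchanging neighbors.
- Section 5 gives the algorithm, which builds $n^{O(k)}$ candidate item sets and finds a shortest path through them.
- Section 6 proves Theorem 1. The main step describes the model in every situation where our statistics are uninformative. It shows that the groups involved can then be reordered at little cost.
- Section 7 proves the two statistical query lower bounds.

## 2. Distributions on rankings

Let $V$ be a set of $n\ge2$ items, let $1\le k\le n$, and put $W=n^k$. A ranking $\sigma$ lists $V$ from top to bottom. For $S\subseteq V$, we write $\sigma(S)$ for the absolute ranks of the items of $S$ and $\phi_S$ for their relative ranking.

An interleaving of a $p$-set $G$ with a disjoint set $S$ is described by its *gaps* $0\le x_1\le\dots\le x_p\le|S|$. Here $x_i$ counts the items of $S$ above the $i$th item of $\phi_G$. When $p\le k$ there are at most $W$ interleavings.

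**Definition 2 (Thin chains).** Let $(G_1,\dots,G_J)$ be an ordered partition of $V$ into *groups* of size at most $k$. Put $S_j=G_{j+1}\cup\dots\cup G_J$, and let $\tau_j$ be the interleaving of $G_j$ with $S_j$. A *$k$-thin chain* with this structure is a distribution

$$h(\sigma)=\prod_{j=1}^J m_j(\tau_j)\,f_j(\phi_{G_j}),$$

where the $m_j$ and $f_j$ are probability distributions.

One samples from $h$ by inserting $G_J,\dots,G_1$ in turn. Groups with larger indices are called *deeper*. The case $k=1$ is the repeated insertion model of Doignon, Pekeč and Regenwetter (2004).

The variables $(\tau_j,\phi_{G_j})_j$ are coordinates for $\sigma$, and under $h$ they are all independent. In particular,

$$\phi_{S_j}\ \text{ is independent of }\ \sigma(V\setminus S_j).\tag{2.1}$$

**Strong connectivity.** Huang and Guestrin call a set strongly connected if the mutual information between $\sigma(u)$ and the event $\sigma(v)<\sigma(w)$ exceeds a positive threshold for all distinct $u,v,w$ in the set. By (2.1), this information is zero for $u\in G_2$ and $v,w\in S_2$. Thus $S_1$ is never strongly connected when $|S_2|\ge2$.

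## 3. Monotone interleavings: definitions and examples

**Definition 3.** An interleaving distribution $m$ is *upward* if $m(x)\ge m(x')$ whenever $x\le x'$ coordinatewise. It is *downward* if the reverse inequality holds. A thin chain is *monotone* if each $m_j$ is upward or downward.

The factors $f_j$ are arbitrary, and zero probabilities are allowed. We fix one direction for each group, choosing upward if both apply. Reversing all rankings exchanges the two directions, so every statement below has a mirror image. An upward group lies entirely above $S_j$ with probability at least $1/W$, since that interleaving is a mode.

**Example 4.** The Mallows shuffle $m(x)\propto q^{x_1+\dots+x_p}$ is monotone for every $q>0$. So is the biased riffle shuffle of Huang and Guestrin, which draws from piles of sizes $a,b$ with probabilities proportional to $\alpha a$ and $(1-\alpha)b$. Indeed, put $w=\alpha a+(1-\alpha)b$. Drawing from the first pile and then the second is $(w-1+\alpha)/(w-\alpha)$ times as likely as the opposite order. Which side of $1$ this ratio lies on depends only on $\alpha$.

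**Example 5.** Take a long ranked list of drinks. Insert Tea uniformly into one of the top five positions, and then Coffee uniformly into one of the top six. The two items are exchangeable, so their insertion order cannot be determined. If Coffee instead uses the top seven positions, the insertion order matters. Yet exchanging Tea and Coffee when they are neighbors still never changes the probability. A learner must handle both cases, and all the distributions between them.

Our first lemma lets us observe deep groups without first removing the others.

**Lemma 6 (Neighbors stay together).** *In a monotone chain, fix two or three consecutive positions of $\phi_{S_j}$. With probability at least $n^{-4}$, the items in these positions are consecutive in $\sigma$. This event is independent of $\phi_{S_j}$.*

*Proof.* Independence follows from (2.1). Let the block have $c+1$ items, and write $L^{(c)}=L(L+1)\cdots(L+c-1)$. Suppose the block is still intact, with $L-1$ items above it and $R-1$ below, and an upward group is inserted.

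Condition on the number $q$ of gaps that are at most $L+c-1$, and on the values of the other gaps. The first $q$ gaps form a nondecreasing sequence in $\{0,\dots,L+c-1\}$. The block survives if the sequence lies in $\{0,\dots,L-1\}$.

A uniform sequence of the first kind encodes a uniform word with $q$ new and $L+c-1$ old items. Deleting $c$ old items at random gives a uniform sequence of the second kind, and can only decrease the gaps. Hence the surviving sequences have at least the average weight. The conditional survival probability is therefore at least

$$\binom{q+L-1}{q}\Big/\binom{q+L+c-1}{q}=\frac{L^{(c)}}{(L+q)^{(c)}}.$$

On survival, $L$ becomes $L+q$ and $R$ does not decrease. The mirror statement holds for downward groups. So the expectation of $\mathbf 1[\text{intact}]\,L^{(c)}R^{(c)}$ never decreases as groups are inserted. This variable starts at $1$ or more and never exceeds $n^{2c}\le n^4$. ∎

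## 4. Structure discovery I: swap statistics

For distinct items $u,v$, let $\sigma$ range over the rankings with $u$ immediately above $v$, and let $\sigma^{uv}$ be the result of exchanging them. Define

$$D(u,v)=\sum_\sigma\big(h(\sigma)-h(\sigma^{uv})\big)_+,\qquad
\Lambda(u,v;w)=\sum_{\sigma:\ w\text{ next to the pair}}\big|h(\sigma)-h(\sigma^{uv})\big|,$$

$$\Gamma(y,w;u)=\Lambda(y,w;u)-\Lambda(u,y;w)-\Lambda(u,w;y).$$

Monotonicity gives, for $u\in G_j$ and $v\in S_j$,

$$D(v,u)=0\ \text{ if $G_j$ is upward},\qquad D(u,v)=0\ \text{ if $G_j$ is downward}.\tag{4.1}$$

These sums have exponentially many terms, but they can be estimated.

**Lemma 7.** *In a monotone $k$-thin chain, all values of $D$ and $\Gamma$ can be computed to accuracy $\delta$ from the probabilities of $n^{O(k)}$ fixed events, each known to accuracy $\delta/(6W)$.*

*Proof.* Take a set $Y\ni u,v$ of size at most $\max(k,2)$. In the sum defining $D$ or $\Lambda$, add up the differences with the same value of $\phi_Y$ before taking positive parts or absolute values. The result is a lower bound for the sum, and it involves at most $2W$ probabilities.

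If $u,v$ are in different groups, all differences have the same sign, and $Y=\{u,v\}$ gives equality. If both are in $G_j$, the sign is determined by $\phi_{G_j}$, and $Y=G_j$ gives equality. So it suffices to maximize over $Y$. ∎

Call $u$ the *outsider* of $\{u,y,w\}$ if its group contains neither $y$ nor $w$, and either $y,w$ share a group or both are deeper than $u$. Every triplet that is not inside one group has exactly one outsider.

A *window* for a triplet is a choice of three consecutive positions for it, together with positions for all other items. If $u$ is the outsider, the six rankings in a window have probabilities of the form $\nu\omega_i$ when $y$ is above $w$, and $\nu'\omega_i$ otherwise. Here $i\in\{0,1,2\}$ is the number of items among $y,w$ that lie above $u$. This holds because $i$ and the order of $y,w$ affect different factors of $h$.

**Lemma 8 (Triangle test).** *If $y$ or $w$ is the outsider of $\{u,y,w\}$, then $\Gamma(y,w;u)\le0$. If $u$ is the outsider, then*

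$$\Gamma(y,w;u)+2D(u,y)+2D(y,u)\ \ge\ 2\sum_{\text{windows}}|\nu-\nu'|\min(\omega_0,\omega_2).$$

*Proof.* Let $u$ be the outsider. One window contributes

$$|\nu-\nu'|(\omega_0+\omega_2),\qquad \nu|\omega_0-\omega_1|+\nu'|\omega_1-\omega_2|,\qquad \nu'|\omega_0-\omega_1|+\nu|\omega_1-\omega_2|$$

to $\Lambda(y,w;u)$, $\Lambda(u,y;w)$ and $\Lambda(u,w;y)$ respectively. The last two contributions differ by at most $|\nu-\nu'||\omega_0-\omega_2|$. Summing gives

$$\Lambda(y,w;u)-\big|\Lambda(u,w;y)-\Lambda(u,y;w)\big|\ \ge\ 2\sum|\nu-\nu'|\min(\omega_0,\omega_2)\ \ge\ 0.$$

The second claim follows because $\Lambda(u,y;w)\le D(u,y)+D(y,u)$. The first follows by applying the display with $y$ or $w$ in the role of $u$. ∎

## 5. Structure discovery II: the algorithm

A greedy learner would remove one group and recurse. But a slightly wrong removal takes the remaining distribution out of the model, and the errors could multiply along the chain. We therefore compute all candidate sets directly from the original distribution.

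Set $\delta=\varepsilon^8n^{-C_0k}$ for a large absolute constant $C_0$. Assume that every statistic below is estimated within $\delta$, and every distribution within $\delta$ in total variation.

### 5.1. Candidate sets from anchors

Draw an *arrow* $u\to v$ if the estimate of $D(u,v)$ exceeds $\delta$. For a nonempty set $A$ of at most $k$ items, let $H_A$ be the graph on $V\setminus A$ that joins $y$ and $w$ if the estimate of $\Gamma(y,w;u)$ exceeds $\delta$ for some $u\in A$. When an estimate exceeds $\delta$, the true value is positive. Otherwise the true value is at most $2\delta$.

Let $U^+(A)$ be the smallest subset $U$ of $V\setminus A$ that obeys three rules.

1. If $w\in A\cup U$, $y\notin A$ and $w\to y$, then $y\in U$.
2. $U$ is a union of components of $H_A$, and contains every component with more than $k$ items.
3. If $y\notin A$ has estimated probability less than $1/(2W)$ of lying above all of $A$, then $y\in U$.

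Define $U^-(A)$ in the same way, with arrows reversed and "below" in place of "above". Put $U^\pm(\emptyset)=V$.

**Lemma 9.** *Let $G_a$ be upward. Each component of $H_{G_a}$ lies inside $S_a$ or inside a single group. The set $U^+(G_a)$ is disjoint from every upward group $G_i$ with $i\le a$.*

*Proof.* By Lemma 8, the ends of an edge share a group or both lie in $S_a$. This proves the first claim.

For the second, we check that the complement $N$ of these upward groups obeys the three rules. Rule 2 follows from the first claim. Let $y\in G_i$, with $G_i$ upward and $i<a$. Any $w\in G_a\cup N$ lies in $S_i$ or in a downward group of index less than $i$. So $D(w,y)=0$ by (4.1), which gives Rule 1. Finally, $y$ lies above all of $S_i\supseteq G_a$ with probability at least $1/W$, which gives Rule 3. ∎

The family of candidate sets is

$$\mathcal F=\big\{(U^+(A)\cup E)\cap(U^-(A')\cup E')\ :\ |A|,|A'|\le k,\ \ |E|,|E'|\le3k\big\}.$$

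It has $n^{O(k)}$ members.

### 5.2. Cutting a set into blocks

A *uniform shuffle* of rankings of disjoint sets draws them independently and interleaves them uniformly. Restricting a uniform shuffle to a subset gives the uniform shuffle of the restrictions.

We cut a set $C$ into *blocks* as follows. If $|C|\le k$, it is a single block. Otherwise, call a set $Y\subseteq C$ with $|Y|\le k$ *detachable* if, for every $Z\subseteq C\setminus Y$ with $|Z|\le k$, the estimated law of $\phi_{Y\cup Z}$ is within $\sqrt\delta$ of the uniform shuffle of its marginals on $Y$ and $Z$. List the detachable sets as $Y_1,Y_2,\dots$. If they cover $C$, the blocks are the nonempty sets $Y_i\setminus(Y_1\cup\dots\cup Y_{i-1})$, in that order. If not, $C$ cannot be cut.

> **Algorithm 1.**
>
> 1. Estimate $D$, $\Gamma$, the probabilities in Rule 3 and its mirror image, and the laws of $\phi_Y$ for $|Y|\le2k$. Build $\mathcal F$.
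> 2. For each pair $F\supsetneq F'$ in $\mathcal F$ such that $F\setminus F'$ can be cut, remove its blocks from $F$ one at a time. Using fresh samples, estimate the law of each block's relative ranking and of its interleaving with the items that remain.
> 3. Create an edge from $F$ to $F'$ if each of these estimated interleaving laws is within $\delta^{1/3}$ of a monotone law. Its length is the sum of the entropies of all its estimated laws.
> 4. Find a shortest path from $V$ to $\emptyset$. Return its blocks, with their estimated relative ranking laws and the nearby monotone interleaving laws.

Step 3 requires two linear programs of size $n^{O(k)}$ per block.

## 6. Structure discovery III: correctness

We call a quantity *negligible* if it is at most $n^{Ck}\delta$, and *noticeable* if it is at least $n^{-Ck}$. The absolute constant $C$ may grow from one step of the proof to the next. The number of such steps does not depend on $n$ or $k$, and errors from different groups are only ever added. We choose $C_0$ last, so that negligible quantities are much smaller than both $\sqrt\delta$ and all noticeable quantities.

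An event holds *nearly always* if it fails with negligible probability. Two laws are *close* if their total variation distance is negligible.

We repeatedly use the following *averaging argument*. Suppose all but negligible mass of a law lies on disjoint connected graphs with at most $W$ vertices each. Suppose also that the absolute differences of probabilities along edges have negligible sum. Then the law is close to one that is constant on each graph. Indeed, each probability differs from the average on its graph by at most that graph's sum of edge differences.

### 6.1. What an anchor can miss

For an upward group $G_a$, put $X_a=S_a\setminus U^+(G_a)$. For a downward group, use $U^-$ instead. If all the $X_a$ were empty, Lemma 9 would place every $S_j$ in $\mathcal F$. The next proposition shows that a nonempty $X_a$ forces a pattern like the first case of Example 5.

**Proposition 10.** *Let $G_a$ be upward and $X_a\ne\emptyset$. There are an index $s\ge a$ and integers $t_{a-1}\ge t_a\ge\dots\ge t_s\ge1$ with the following properties. Put $c_r=t_{r-1}-t_r$ and $I_a=\{r\in[a,s]:c_r=|G_r|\}$.*

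*(a) We have $a\in I_a$. For each $r\in[a,s]$, the law $m_r$ is close to one under which $G_r$ occupies exactly $c_r$ of the first $t_{r-1}$ positions of $\phi_{S_{r-1}}$, and these positions are uniform given its other positions.*

*(b) If $r\in[a,s]\setminus I_a$, then $G_r$ is downward, and either $c_r=0$ or $t_r=|S_r|$.*

*(c) All but at most $3k$ items of $X_a$ lie in groups indexed by $I_a$.*

*Proof.* Write $A=G_a$, $B=S_a$, $X=X_a$ and $q=|B|$. Let $g$ be the law of $\phi_B$. By Rule 2 and Lemma 9, $X$ is a union of components of $H_A$, each of size at most $k$.

Put $\mu(\beta)=m_a(0,\dots,0,\beta)$ and $\mu(q+1)=0$. This sequence is nonincreasing, and $\mu(0)\ge1/W$. Let $b$ be the first index with $\mu(b)-\mu(b+1)\ge\mu(0)/(2n)$. Such an index exists, and $\mu(b)\ge\mu(0)/2$.

We use three quantities attached to a position $\beta$ of $\phi_B$.

- $P_\beta$ is the probability that position $\beta$ holds an item of $X$.
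- $\kappa_\beta$ is the sum of $m_a(x)-m_a(x')$ over the pairs in which $x'$ raises one gap of $x$ from $\beta-1$ to $\beta$.
- For a component $Y\subseteq X$, $e_\beta(Y)$ is the sum of $|g(\rho)-g(\rho')|$ over rankings $\rho$ with an item of $Y$ at $\beta$ and an item outside $Y$ at $\beta+1$. Here $\rho'$ exchanges those two items.

There is no arrow from $A$ to $X$. By Lemma 6,

$$\sum_\beta P_\beta\kappa_\beta\ \le\ n^4\sum_{u\in A,\,y\in X}D(u,y)\quad\text{is negligible.}\tag{6.1}$$

Next apply Lemma 8 to all $u\in A$, $y\in Y$ and $w\in B\setminus Y$. Its left side is at most $6\delta$. On the right, keep only the windows in which $u$ is last in $A$ and the rest of $A$ lies above all of $B$. If $y,w$ occupy positions $\beta,\beta+1$ of $\phi_B$, the three weights $\omega_i$ are proportional to $\mu(\beta-1),\mu(\beta),\mu(\beta+1)$. Lemma 6 then shows that

$$\sum_\beta\mu(\beta+1)\,e_\beta(Y)\quad\text{is negligible.}\tag{6.2}$$

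*Step 1: $X$ nearly always lies in the first $b$ positions of $\phi_B$.* We may assume $b<q$. Since $\kappa_{b+1}\ge\mu(b)-\mu(b+1)$ is noticeable, (6.1) makes $P_{b+1}$ negligible. Exchanging positions $\beta$ and $\beta+1$ and using Lemma 6 gives

$$P_{\beta+1}-P_\beta\le n^4\sum_{w\in B\setminus X,\ y\in X}D(w,y).$$

The right side is negligible by Rule 1. Hence $P_\beta$ is negligible for all $\beta>b$. In particular $b\ge|X|$.

*Step 2: each component $Y\subseteq X$ is placed uniformly there.* By (6.2), $e_\beta(Y)$ is negligible for $\beta<b$. By the averaging argument, $g$ is close to a law $g_Y$ with the following property. Given $\phi_Y$ and $\phi_{B\setminus Y}$, the positions of $Y$ form a uniform $|Y|$-subset of $\{1,\dots,b\}$.

*Step 3: $m_a$ is close to uniform on the interleavings with all gaps at most $b$.* By Step 2, $P_\beta$ is noticeable for $\beta\le b$. So $\kappa_\beta$ is negligible for these $\beta$. If $b<q$, then

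$$e_b(Y)\ge\Pr[Y\text{ occupies }b]-\Pr[Y\text{ occupies }b+1]$$

is noticeable, and (6.2) makes $\mu(b+1)$ negligible. By monotonicity, every interleaving with a gap larger than $b$ has probability at most $\mu(b+1)$. The averaging argument now proves the step. This gives (a) for $r=a$, with $t_a=b$ and $t_{a-1}=b+|A|$.

*Step 4: the first $b$ positions have a fixed composition.* Let $G_d$ be the deepest group meeting $X$, and fix a component $Y\subseteq X$ that meets $G_d$. For $a\le r<d$, let $N_r$ count the items of $S_r$ among the first $b$ positions of $\phi_B$. Let $K_r$ be the position in $\phi_{S_r}$ of the last item of $Y\cap S_r$.

By (2.1), $N_r$ and $K_r$ are independent. By Step 1, $K_r\le N_r$ nearly always. Under $g_Y$, the count $N_r$ does not depend on the placement of $Y$, and the lowest placement gives $K_r=N_r$. Thus, for every $t$,

$$\Pr[K_r=t]\ \ge\ \Pr[N_r=t]/W-\text{negligible}.\tag{6.3}$$

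Let $t_r$ be a most likely value of $N_r$. By (6.3), $\Pr[K_r=t_r]$ is noticeable, so $t_r\ge1$. Both $\Pr[K_r=t_r]\Pr[N_r<t_r]$ and $\Pr[K_r>t_r]\Pr[N_r=t_r]$ are at most $\Pr[K_r>N_r]$. Hence $\Pr[N_r<t_r]$ and $\Pr[K_r>t_r]$ are negligible. By (6.3), so is $\Pr[N_r>t_r]$. We conclude that $N_r=t_r$ nearly always.

For $a<r<d$, it follows that $G_r$ nearly always occupies exactly $c_r$ of the first $t_{r-1}$ positions of $\phi_{S_{r-1}}$. This must hold at each mode of $m_r$, since a mode has probability at least $1/W$. If $G_r$ is upward, then $t_r\ge1$ forces $c_r=|G_r|$. If it is downward, then $c_r=0$ or $t_r=|S_r|$.

Let $s$ be the largest $r\in[a,d-1]$ with $t_r>|Y\cap S_r|$, or $s=a$ if there is none. We have just proved (b).

*Step 5: uniformity for $a<r\le s$.* The number $t_r-|Y\cap S_r|$ nearly always counts the items of $S_r\setminus Y$ in the first $b$ positions. It is therefore nonincreasing in $r$, and positive for the present $r$. So the first $t_r$ items of $\phi_{S_r}$ nearly always include items both inside and outside $Y$.

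Under $g_Y$, every interleaving of these two kinds is induced by some placement of $Y$, and so has conditional probability at least $1/W$. Thus, for each $\beta\le t_r$, position $\beta$ of $\phi_{S_r}$ has noticeable probability of being in $Y$, and noticeable probability of not being in $Y$.

Take two interleavings $x,x'$ that put $c_r$ items of $G_r$ in the first $t_{r-1}$ positions and differ by one adjacent exchange there. Say the $i$th item of $\phi_{G_r}$ passes the $\beta$th item of $\phi_{S_r}$, so $\beta\le t_r$. Consider two events:

- exactly one of these two items is in $Y$;
- the two positions remain adjacent in $\phi_B$, and $N_{r-1}=t_{r-1}$.

The first has noticeable probability because $\phi_{G_r}$ and $\phi_{S_r}$ are independent. The second has noticeable probability by Lemma 6. The two events and $\tau_r$ are mutually independent. When both events occur, passing from $x$ to $x'$ is an exchange counted in $e_1(Y)+\dots+e_{b-1}(Y)$. Hence $|m_r(x)-m_r(x')|$ is negligible, and the averaging argument completes (a).

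*Step 6: the exceptions.* If $s=d-1$, then $X\cap S_s\subseteq G_d$. Otherwise $t_{s+1}=|Y\cap S_{s+1}|$, and Step 1 gives $X\cap S_{s+1}\subseteq Y$. In both cases $|X\cap S_s|\le2k$.

Now let $r\in[a,s]\setminus I_a$. If $c_r=0$, then $G_r$ misses $X$ by Step 1. Otherwise $t_r=|S_r|$, which puts every index in $(r,s]$ into $I_a$. So at most one such group meets $X$. This proves (c). ∎

### 6.2. Postponing ambiguous groups

For a downward group with $X_a\neq\emptyset$, define $I_a$ by the mirror image of Proposition 10. If $X_a=\emptyset$, put $I_a=\{a\}$. In every case $a=\min I_a$. Let $E_a$ be the set of at most $3k$ exceptional items in (c).

Merge the sets $I_a$ whenever they overlap, and call the resulting sets of indices *classes*. We identify a class with the union of its groups. Define

$$F_j=\text{the union of the classes that meet }S_j.$$

Then $V=F_0\supseteq\dots\supseteq F_J=\emptyset$. Each difference $F_{j-1}\setminus F_j$ is either empty or the class whose largest index is $j$. We will show that these sets belong to $\mathcal F$ and support an accurate chain.

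The *label word* of a ranking records which group occupies each position. Let $\bar h$ be the chain obtained from $h$ by making every $f_j$ uniform. The label word has the same law under $h$ and $\bar h$.

Take an upward $G_a$ as in Proposition 10, and replace $m_a,\dots,m_s$ by the laws in (a). The total error is negligible. Give all of $S_s$ a single label. After the replacement, for each $j\in[a-1,s]$, the first $t_j$ labels of $\phi_{S_j}$ are a fixed multiset in uniformly random order, given the remaining labels. This is clear for $j=s$, and each insertion preserves it. We obtain three facts about $\bar h$.

- **Uniformity.** If $r\in I_a$ and $a-1\le j<r$, the positions of the items of $G_r$ in $\phi_{S_j}$ are close to uniform distinct positions among the first $t_j$.
- **Symmetry.** Transposing two items of one class changes $\bar h$ by a negligible amount. Within one $I_a$ this follows from the description above. A general transposition in a class is a product of at most $2n$ transpositions of that kind.
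- **Separation.** If $r\in[a,s]\setminus I_a$, then nearly always the last item of $G_r$ is below every item in the class of $a$. Indeed, it lies outside the first $t_{a-1}$ positions of $\phi_{S_{a-1}}$, while $G_a$ lies inside. Symmetry extends this to the class.

Separation concerns only the label word, so it also holds under $h$.

**Lemma 11.** *Every $F_j$ belongs to $\mathcal F$.*

*Proof.* Let $G_p$ and $G_q$ be the deepest upward and the deepest downward group outside $F_j$. We claim that

$$F_j=(U^+(G_p)\cup E_p)\cap(U^-(G_q)\cup E_q),$$

where a factor is $V$ if its group does not exist. Since $E_a\subseteq S_a$, Lemma 9 and its mirror image show that the right side is contained in $F_j$.

Conversely, let $y\in G_r\subseteq F_j$. We show that $y$ is in the first factor; the second is symmetric. The indices $r$ and $p$ are in different classes. If $r>p$, then $y\in U^+(G_p)\cup E_p$ by Proposition 10(c).

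If $r<p$, the class of $r$ has indices on both sides of $p$, because it meets $S_j$ and $p\le j$. Some $I_a$ in that class therefore has $a<p<\max I_a$, while $p\notin I_a$. By (b), $G_a$ is downward. By the mirror image of Separation, $y$ has negligible probability of lying above all of $G_p$. Rule 3 puts $y$ in $U^+(G_p)$. ∎

A class is *pending at $j$* if it meets both $S_j$ and its complement. Its items outside $S_j$ are its *pending items*. Such a class contains a set $I_a$ with $a\le j<\max I_a$. Choose one, call $G_a$ the *anchor* of the class, and use the numbers $t_r$ that belong to it.

**Lemma 12.** *At most two classes are pending at $j$, and if there are two, their anchors have opposite directions. Under $\bar h$, the joint law of $\sigma(V\setminus F_j)$ and $\phi_{F_j}$ is close to one in which they are independent and $\phi_{F_j}$ is generated as follows:*

1. *Draw $\phi_{S_j}$.*
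2. *If a pending class has an upward anchor, shuffle its pending items, in uniformly random order, uniformly into the first $t_j$ items.*
3. *Do the mirror image for a pending class with a downward anchor.*

*Proof.* Suppose two pending classes have anchors $G_a,G_{a'}$ with $a<a'$. By reflection, assume $G_a$ is upward. Use primes for the numbers that belong to $G_{a'}$. Since $a<a'<\max I_a$ and $a'\notin I_a$, part (b) shows that $G_{a'}$ is downward. This proves the first assertion.

By (a), with noticeable probability all of $G_{a'}$ lies immediately above the last $t'_{a'}$ items of $S_{a'}$. On the other hand, $c_{a'}<|G_{a'}|$, so nearly always the last item of $G_{a'}$ is below the first $t_{a'}$ items of $S_{a'}$. Hence these two segments of $\phi_{S_{a'}}$ are disjoint. It follows that $t_j+t'_j\le|S_j|$. By Uniformity and Symmetry, nearly always the first class lies entirely above the second.

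Now consider a pending class with an upward anchor $G_a$ and $c$ pending items. Put $t=t_j$, and choose $y\in G_{\max I_a}\subseteq S_j$. By Uniformity, the position of $y$ in $\phi_{S_j}$ is close to uniform on $\{1,\dots,t\}$. Transposing $y$ with a pending item $z$ shows that nearly always at most $t$ items of $S_j$ lie above $z$.

Combine this with the previous paragraph and its mirror image. Nearly always, the first $t+c$ positions of $\phi_{F_j}$ hold exactly these $c$ pending items and the first $t$ items of $S_j$. Call these the *top slots*, and define bottom slots likewise if a class with a downward anchor is pending. This event depends only on $M=\sigma(V\setminus S_j)$, which we view as a ranking with blanks in place of $S_j$. We restrict attention to values of $M$ for which it holds.

Fix two top slots, and let $M'$ be obtained from $M$ by exchanging their contents. We claim that $\sum_M|\Pr[M]-\Pr[M']|$ is negligible. Two blanks contribute nothing, and two pending items are covered by Symmetry. Suppose the slots hold a pending item $z$ and a blank. The transposition of $z$ and $y$ maps the event "$M$, with $y$ in this blank" onto the event "$M'$, with $y$ in the new blank". By (2.1), these events have probabilities $\Pr[M]/t$ and $\Pr[M']/t$, up to errors with negligible sum. Symmetry proves the claim.

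Every permutation of the top slots is a product of at most $n$ exchanges, and the same holds for the bottom slots. So permuting both sets of slots uniformly changes the law of $M$ negligibly. This operation preserves $\sigma(V\setminus F_j)$. Since $\phi_{S_j}$ is independent of $M$, the lemma follows. ∎

### 6.3. Proof of Theorem 1

We first find a path for Algorithm 1 whose structure supports a monotone chain within $\eta=n^{O(k)}\sqrt\delta$ of $h$.

Under $h$, a ranking is obtained by filling the label word with independent rankings of the groups. Each $F_j$ is a union of groups, so the approximate independence in Lemma 12 also holds under $h$. Let $C=F_{j-1}\setminus F_j$ be nonempty. Up to negligible error, the positions of the items of $C$ in $\phi_{F_{j-1}}$ are then independent of $\phi_{F_j}$. We determine their law in two cases.

*Case 1: $C=G_j$.* The relative ranking of $G_j$ is independent of its interleaving with $F_j$. It remains to check that this interleaving is close to monotone. By reflection, assume $G_j$ is downward. If no class is pending at $j-1$, the law is $m_j$.

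Otherwise, by Proposition 10(b) and Lemma 12, exactly one class is pending and its anchor is upward. Say it has $c$ pending items. There are two possibilities.

- If $c_j=0$, the law is close to $m_j$ conditioned on $x_1\ge t_j$, with every gap increased by $c$.
- If $t_j=|S_j|$, the law is close to uniform on the interleavings whose last $|G_j|-c_j$ items of $G_j$ are at the very bottom.

Both laws are downward.

*Case 2: $C$ contains several groups.* Then $C$ is pending at $j-1$. By reflection, assume its anchor is upward. By Uniformity and Lemma 12, under $\bar h$ the items of $C$ are close to occupying uniform distinct positions in a fixed initial segment of $\phi_{F_{j-1}}$. So under $h$, up to negligible error, $C$ occupies a uniform subset of that segment, and $\phi_C$ is an independent uniform shuffle of the rankings of its groups.

If $|C|>k$, each of these groups is detachable, so $C$ can be cut. Let $Y$ be any detachable set and $G\subseteq C$ a group. Take $Z=G\setminus Y$ and restrict to $G$. This shows that $\phi_G$ is within $O(\sqrt\delta)$ of a uniform shuffle of $\phi_{G\cap Y}$ and $\phi_{G\setminus Y}$. Summing over groups, $\phi_C$ is within $O(n\sqrt\delta)$ of a uniform shuffle of $\phi_Y$ and $\phi_{C\setminus Y}$.

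Apply this to each $Y_i$ that yields a block, and restrict to $C\setminus(Y_1\cup\dots\cup Y_{i-1})$. Adding the errors, $\phi_C$ is within $O(n^2\sqrt\delta)$ of a uniform shuffle of its blocks. The same conclusion is trivial if $|C|\le k$. Placing such a shuffle uniformly in an initial segment is equivalent to inserting the blocks one at a time, each uniformly into an initial segment. These interleaving laws are upward.

Adding the errors over $j$ gives the required monotone chain. By Lemma 11, the distinct sets $F_j$ lie in $\mathcal F$. The edges between them pass Step 3, because $\eta+\delta\le\delta^{1/3}$. So the path exists.

It remains to analyze the shortest path. For a structure $\mathcal C$, let $h_{\mathcal C}$ be the chain whose factors are the corresponding marginals of $h$. The sum of their entropies is $H(h_{\mathcal C})$, and

$$D_{KL}(h\,\|\,h_{\mathcal C})=H(h_{\mathcal C})-H(h).$$

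For our path, $d_{TV}(h,h_{\mathcal C})\le(2n+1)\eta$. By Fano's inequality, two laws on $N$ points at distance $\theta$ have entropies differing by at most $\theta\log N+2\sqrt\theta$. So our path has divergence at most $n^{O(k)}\delta^{1/4}$, and the same bound controls the estimation error in every path length.

The structure $\hat{\mathcal C}$ of a shortest path therefore has divergence at most $n^{O(k)}\delta^{1/4}$. Pinsker's inequality gives $d_{TV}(h,h_{\hat{\mathcal C}})\le n^{O(k)}\delta^{1/8}$. Replacing the factors by those the algorithm returns adds $O(n\delta^{1/3})$. The total is at most $\varepsilon$ when $C_0$ is large.

Finally, by Lemma 7 and the sizes of the estimated tables, the two rounds of estimation need $n^{O(k)}$ probabilities to accuracy $\delta n^{-O(k)}$. Hoeffding's inequality and a union bound give the stated sample size. All other steps take polynomial time in that size. ∎

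## 7. Lower bounds

A *statistical query* of tolerance $\xi$ returns the expectation under $h$ of a chosen function with values in $[-1,1]$, up to an error of at most $\xi$ (Kearns, 1998). Algorithm 1 can be run with such queries. So can methods based on estimated marginals, Fourier coefficients or tripletwise mutual informations.

**Theorem 13.** *Consider algorithms that make $Q$ statistical queries of tolerance $\xi$ and, with probability at least $2/3$, output a distribution within total variation distance $1/20$ of the target.*

*(a) There is a constant $c>0$ such that, for large $n$, learning all $1$-thin chains requires $Q\ge2^{cn}$ or $\xi\le2^{-cn}$. This holds even if all interleavings but one are uniform.*

*(b) For $k\ge2$, learning all monotone $k$-thin chains requires $Q\ge\xi^2(M/3-1/2)$, where $M=\binom{\lfloor n/2\rfloor}{\lfloor k/2\rfloor}$.*

*Proof.* We use the standard correlation argument (Szörényi, 2009; Feldman et al., 2017). Expectations refer to the uniform ranking. Suppose $\psi_1,\dots,\psi_M$ have mean zero and satisfy

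$$|\psi_i|\le1,\qquad \mathbb E\psi_i^2\ge\tfrac14,\qquad|\mathbb E\psi_i\psi_j|\le\lambda\le\min(\xi^2/2,\,1/100)\quad(i\ne j).$$

The laws $h_i=(1+\psi_i)/n!$ have pairwise distances at least $\mathbb E(\psi_i-\psi_j)^2/4>1/10$.

Answer each query with its uniform expectation whenever that is allowed. If this answer is invalid for $N$ of the targets, Cauchy–Schwarz gives $N^2\xi^2\le N+N^2\lambda$, so $N\le2/\xi^2$. For fixed random bits, all but $2Q/\xi^2$ targets therefore lead to the same output, which is accurate for at most one target. Hence $2M/3\le2Q/\xi^2+1$.

For (b), fix $\lfloor n/2\rfloor$ disjoint pairs, and encode the order of each pair by a sign. Let the $\psi_i$ be the products of $\lfloor k/2\rfloor$ distinct signs. They are orthonormal. Each $h_i$ is a chain with uniform interleavings, in which the chosen pairs form one group and all other groups are singletons.

For (a), fix an item $z$, and put $s=\lfloor(n-1)/2\rfloor$ and $d=\lceil s/2\rceil$. Define $\psi$ by

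$$\sum_{r=0}^s\psi(r)x^r=\Big(\frac{1-x}{2}\Big)^d\ \sum_{l=0}^{s-d}(-x)^l.$$

Then $|\psi|\le1$ and $\sum_r|\psi(r)|=s-d+1\ge(s+1)/2$. The zero of order $d$ at $x=1$ makes $\psi$ orthogonal to all polynomials of degree less than $d$ on $\{0,\dots,s\}$.

For an $s$-set $S\not\ni z$, let $r_S$ count the items of $S$ above $z$. This variable is uniform, so $\psi(r_S)$ has mean zero and second moment at least $1/4$. The law $(1+\psi(r_S))/n!$ is a $1$-thin chain: insert the items of $S$ uniformly, then $z$ with law $(1+\psi)/(s+1)$, then the other items uniformly.

A random choice gives $2^{\Omega(n)}$ such sets with pairwise overlaps at most $3s/4$. Take two of them, $S$ and $S'$, with overlap $o$. The operator $g\mapsto\mathbb E[g(r_S)\mid r_{S'}=\cdot\,]$ is self-adjoint. Given $r_{S'}=r$, the variable $r_S$ is the sum of a hypergeometric count on $S\cap S'$ and an independent beta-binomial count on $S\setminus S'$. Writing $(x)_i$ for the falling factorial,

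$$\mathbb E[(r_S)_i\mid r_{S'}=r]=\sum_{b=0}^i\binom ib\frac{(o)_{i-b}(r)_{i-b}}{(s)_{i-b}}\cdot\frac{(s-o)_b\,(r+1)^{(b)}}{(s+2)^{(b)}}.$$

The operator thus preserves the polynomials of degree at most $i$, for each $i$. Its eigenfunctions are therefore the orthogonal polynomials, and its $i$th eigenvalue $\lambda_i$ is the coefficient of $r^i$ above. With $\rho=o/s$,

$$0\le\lambda_i\le\sum_b\binom ib\rho^{i-b}(1-\rho)^b\,e^{-b(b-1)/(2s)}.$$

For $i\ge d$, the binomial variable $b$ has mean at least $s/8$, so a Chernoff bound gives $\lambda_i\le e^{-\Omega(s)}$. Hence $|\mathbb E\,\psi(r_S)\psi(r_{S'})|\le e^{-\Omega(n)}$, and (a) follows. ∎

## 8. Related work

### 8.1. Ranking models

Riffled independence, thin chains, biased riffle shuffles and the use of anchors are due to Huang and Guestrin (2012). Huang, Kapoor and Guestrin (2012) treat partial rankings. For $k=1$, monotonicity with a common direction corresponds to the strong unimodality condition of Fligner and Verducci (1988), with items and ranks exchanged. Pérez (2026) represents insertion and riffle models within a graphical framework, and selects the underlying variable graph from a supplied collection of candidates.

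Learning guarantees in total variation are known for parametric families, including Mallows block models (Busa-Fekete et al., 2019) and mixtures of Mallows models (Liu and Moitra, 2018). To our knowledge, Theorem 1 is new even for $k=1$.

### 8.2. Learning structured representations

Meek and Meilă (2014) fit hierarchies of Mallows shuffles by dynamic programming over the intervals of a reference ranking, and search over that ranking locally. Our shortest path step follows their idea. What we add is a polynomial family of sets that provably contains an accurate chain.

Grouping items by connected components of triplet constraints goes back to Aho et al. (1981). Adjacent exchanges in tree-structured laws on permutations were studied, for sampling, by Bhakta et al. (2013). Theorem 13(a) adapts the hidden-direction moment matching of Diakonikolas, Kane and Stewart (2017). Its eigenvalue computation follows the polynomial method of Diaconis, Khare and Saloff-Coste (2008).

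## 9. Conclusions

For fixed $k$, monotone $k$-thin chains can be learned from full rankings in polynomial time, with no assumption on the strength of their dependences. Without monotonicity, thinness alone does not give an efficient statistical query algorithm.

We have not optimized the exponents or tested the algorithm on data. Our proof does not cover partial rankings, hierarchies with two large sides at a split, or interleavings whose mode lies in the middle of the list. The last case is the most natural next question, since Lemma 6 can fail there while the oscillating laws of Theorem 13(a) are still excluded.
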